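\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\convw}{\rightsquigarrow}

\title{Independent Replicates of a Locally Stationary Time Series:\\ Self-Normalization and Subsampling for Arbitrary Statistics}
\author{Claude}
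\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomized interleaving scheme is introduced that rearranges one locally stationary time series of length $n$ into $K$ series of length $m\sim n/K$. Their joint law is shown to be close, in total variation, to that of $K$ independent realizations of the model at sample size $m$. No feature of the model is estimated. Consequently, every asymptotically normal estimator can be self-normalized, and the subsampling theorem of Politis and Romano extends to local stationarity for arbitrary statistics. The scheme requires the conditional densities to have smoothness $\beta>1$ in rescaled time. This threshold is proven to be sharp: for $\beta\le 1$, no procedure produces even one replicate uniformly over a H\"older class, however long the observed series is. For $\beta>1$, the minimax error is $m^{-\gamma}$ up to logarithms, where $\gamma=\min\{(\beta-1)/(2\beta+2),1/14\}$, and the scheme attains it. As an application, a self-normalized CUSUM test for a constant mean is obtained whose limit is Student's distribution under a time-varying long-run variance.
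\end{abstract}

\section{Introduction}

Temperature records, financial returns and recordings of brain activity share two features: they are observed only once, and their dynamics drift during the observation period. The standard framework for such data is \textit{local stationarity} (Dahlhaus, 1997; Zhou and Wu, 2009; Truquet, 2019). The observations form a triangular array $X_{1,n},\dots,X_{n,n}$, and the mechanism that generates $X_{i,n}$ depends on the rescaled time $i/n$. We write $P_n$ for the law of the $n$th row.

A stationary series contains its own replicates, since well separated stretches of length $m$ are nearly independent and each has the law $P_m$. This is why the Student statistic of blockwise estimates is pivotal (Ibragimov and M\"uller, 2010), why subsampling works for every statistic with a limit law (Politis and Romano, 1994a), and why the sample can be split (Golubev et al., 2010). The same homogeneity underlies self-normalization (Shao, 2010). Under local stationarity, a stretch sees only a part of $[0,1]$, and these arguments break down. Inference has therefore been developed for one class of statistics at a time, mostly through tailored bootstrap procedures (Paparoditis and Politis, 2002; Zhou, 2013; Kreiss and Paparoditis, 2015; Mies, 2023).

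Heinrichs and Dette (2021) proposed to \textit{interleave} the sample instead: it is cut into short blocks, and a subsample takes the same portion of every block. Heinrichs (2025) showed that the resulting bivariate partial sum process converges to an integral with respect to a Brownian sheet. Thus the partial sums of disjoint portions behave like those of independent series. His test for a constant mean is pivotal if the long-run variance is constant, and Heinrichs and Mies (2026) give conservative tests that allow it to vary. These results concern partial sums. They raise the question whether a locally stationary series contains replicates in the full sense, that is, whether one can extract series $X^{(1)},\dots,X^{(K)}$ of length $m$ such that
\begin{equation}\label{eq:goal}
\big\|\Lc(X^{(1)},\dots,X^{(K)})-P_m^{\otimes K}\big\|_\tv\to 0 .
\end{equation}
If so, any method designed for independent repetitions of an experiment applies to any statistic of a single series.

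Deterministic interleaving faces a dilemma. With blocks of length $b$, each subsample has about $m/b$ \textit{junctions} at which the serial dependence is missing. Since their positions are known, they can be detected as soon as their number diverges. Moreover, each observation is \textit{displaced} in rescaled time by an amount of order $b/m$, which can be detected unless $b=o(\sqrt m)$. Independent data suffer only from the second defect, and stationary data only from the first. To our knowledge, no result like \eqref{eq:goal} is available for general series that are both dependent and non-stationary.

We resolve the dilemma by hiding both defects. Junctions at random positions are invisible if their number is $o(\sqrt m)$, which calls for $b\gg\sqrt m$. Random displacements with mean zero have no first-order effect. If the model has smoothness $\beta$ in time, their remaining bias is invisible when $\sqrt m(b/m)^\beta\to0$. The two requirements are compatible exactly if $\beta>1$. We prove \eqref{eq:goal} in this case, with all but a vanishing fraction of the data in use. We also prove that no other procedure improves the threshold or the rate of convergence. In particular, Lipschitz continuity in time, the customary assumption in the field, is the borderline case in which replication just fails.

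Several ingredients have precedents. Random block lengths appear in the stationary bootstrap (Politis and Romano, 1994b), and Carlstein et al.\ (1998) join blocks whose ends are compatible. That $o(\sqrt m)$ alterations can be concealed among $m$ observations is the principle behind the square root law of steganography (Filler et al., 2009) and sample amplification (Axelrod et al., 2020). Second moment bounds for mixtures are standard in minimax testing (Ingster and Suslina, 2003).

Section \ref{sec:scheme} presents the scheme and the two main theorems, and Section \ref{sec:inference} derives their statistical consequences. Section \ref{sec:conclusion} discusses limitations, and Section \ref{sec:proofs} contains the proofs. We write $\|P-Q\|_\tv=\sup_B|P(B)-Q(B)|$ and use $\convw$ for weak convergence. Intervals of indices consist of integers, and $c,C$ are positive constants that may change from line to line.

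\section{Random Interleaving}\label{sec:scheme}

Let $(X_{i,n})_{i\le n}$ take values in a Polish space $\Xc$, where only the indices $1,\dots,n$ are observed. Let $Z^p_{i,n}=(X_{i-p+1,n},\dots,X_{i,n})$ be the string of the last $p$ values. The dynamics are described by positive densities $g_t(\cdot\,|\,x)$ with respect to a fixed measure on $\Xc$, indexed by the time $t\in[0,1]$ and a finite string $x$ of past values. The norm of $L^2(g_t(\cdot\,|\,x))$ is denoted by $\|\cdot\|_{t,x}$. For $x\in\Xc^p$ and $y\in\Xc^u$, we write $xy$ for the last $p$ entries of their concatenation.

The assumptions involve a constant $A\ge1$, a weight function $V\ge1$ on strings, and a set $\Cc$ of strings at which junctions are permitted. Of these objects, only $\Cc$ is used by the procedure.

\begin{assumption}\label{as:dep}
For all $n,p,u\in\mathbb N$ and $0\le i\le n$, the following conditions hold.
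\begin{enumerate}
\item The joint law of $(X_{j,n})_{j\le i}$ and $(X_{j,n})_{j>i+u}$ is within total variation distance $Ae^{-u/A}$ of the product of its two marginals.
\item $\ex\big\|\Lc(X_{i,n}\,|\,X_{j,n},\,j<i)-g_{i/n}(\cdot\,|\,Z^p_{i-1,n})\big\|_\tv\le Ae^{-p/A}$, if $i\ge1$.
\item $\ex\exp(V(Z^p_{i,n})/A)\le A$ and $\pr(Z^p_{i,n}\in\Cc)\ge1/A$.
\item $\|\Lc(Z^p_{i,n})-\nu_p\|_\tv\le Ap\,i/n$, for a law $\nu_p$ that does not depend on $n$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:smooth}
For some $\beta\in(1,2]$ and all $s,t\in[0,1]$, the following conditions hold.
\begin{enumerate}
\item There are functions $\psi_t(\cdot\,|\,x)$ with $\|\psi_t(\cdot\,|\,x)\|_{t,x}\le V(x)$ such that, if $V(x)|s-t|\le1$,
\[
\Big\|\frac{g_s(\cdot\,|\,x)}{g_t(\cdot\,|\,x)}-1-(s-t)\psi_t(\cdot\,|\,x)\Big\|_{t,x}\le\big(V(x)|s-t|\big)^\beta .
\]
\item If $x,x'\in\Cc\cap\Xc^p$, $y\in\Xc^u$ with $0\le u<p$, and $V(xy)|s-t|\le1$, then
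\[
\Big\|\frac{g_s(\cdot\,|\,x'y)}{g_t(\cdot\,|\,xy)}-1\Big\|_{t,xy}\le A\big(e^{-u/A}+V(xy)|s-t|\big).
\]
\end{enumerate}
\end{assumption}

\begin{remark}
Assumption \ref{as:dep} says that the series forgets its past geometrically and starts in the stationary regime of time $0$. Assumption \ref{as:smooth} requires smoothness in time, but no smoothness in the past values. Unlike Heinrichs (2025), we need conditional densities and geometric decay. On the other hand, $X_{i,n}$ need not have any moments.
\begin{enumerate}
\item Consider a Markov chain whose transition densities, with respect to a probability measure, are bounded away from $0$ and $\infty$ and have two bounded derivatives in $t$. Doeblin's condition gives Assumption \ref{as:dep} (Truquet, 2019), and Taylor's formula gives Assumption \ref{as:smooth} with $\beta=2$. Here $V$ is constant and $\Cc$ contains all strings. An example is $X_{i,n}=a(i/n,X_{i-1,n})+\eta_i$ with Cauchy innovations and bounded $a$, $\partial_ta$, $\partial_t^2a$.
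\item Let $g_t(\cdot\,|\,x)$ be Gaussian with mean $\varphi_0(t)+\sum_{j=1}^p\varphi_j(t)x_{p+1-j}$ and a positive variance of class $C^2$ in $t$. Suppose that the $C^2$-norm of $\varphi_j$ is $\Oc(\varrho^j)$ for some $\varrho<1$. For a large constant $C$, take
\[
V(x)=C\Big(1+\sum_{j=1}^p\varrho^j|x_{p+1-j}|\Big),\qquad \Cc\cap\mathbb R^p=\{x:|x_{p-u}|\le Ce^{\sqrt u}\text{ for }0\le u<p\}.
\]
The Gaussian laws in Assumption \ref{as:smooth}(2) then have parameters that differ by $\Oc(\varrho^u+V|s-t|)$, and Assumption \ref{as:smooth} holds with $\beta=2$. For stable autoregressions of finite order, Assumption \ref{as:dep} follows from the geometric decay of products of the companion matrices (Moulines et al., 2005).
\end{enumerate}
\end{remark}

The scheme depends on the number $K$ and the length $m$ of the replicates, a block length $b$ and an overlap $w$. Let $p=\lceil\log m\rceil^2$, $d=3p^2$, $\ell=\lfloor m/b\rfloor$ and $v=(n/m-K)b$. We require
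\begin{equation}\label{eq:par}
\sqrt m\le b\le m^{3/5},\qquad d\le w,\qquad 2w\text{ divides }b,\qquad n\ge Km(1+6w/b).
\end{equation}
All random choices below are made independently of each other and of the data.

\medskip\noindent\textit{Boundaries.} For $j=1,\dots,\ell$, divide the window $W_j=((j-1)b,jb]$ into cells of length $2w$ and select one uniformly at random. Denote this \textit{zone} by $B_j=(z_j-w,z_j+w]$, and let $z_0=0$ and $z_{\ell+1}=m$.

\medskip\noindent\textit{Pieces.} For $j=0,\dots,\ell$, the $j$th block of the data starts after position $a_j$ and consists of $K$ consecutive pieces of length $L_j=z_{j+1}-z_j+4w$, where
\[
a_0=0,\qquad a_j=K(z_j-2w)+\lfloor vj\rfloor\quad(0<j<\ell),\qquad a_\ell=n-KL_\ell .
\]
The pieces are dealt to the replicates after a random rotation. With $U_j$ uniform on $\{0,\dots,K-1\}$, replicate $k$ receives $Y_i^{j,k}=X_{\pi_{j,k}(i),n}$ for $z_j-2w<i\le z_{j+1}+2w$, where
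\[
\pi_{j,k}(i)=a_j+\big((k+U_j)\bmod K\big)L_j+i-z_j+2w .
\]

\medskip\noindent\textit{Junctions.} For $j=1,\dots,\ell$, draw $s_{j,k}-z_j$ uniformly from $[-w,w-d]$. Let $T_{j,k}$ be the first index in $[s_{j,k},s_{j,k}+2p^2]$ at which the last $p$ values of $Y^{j-1,k}$ and the last $p$ values of $Y^{j,k}$ both form strings in $\Cc$. If there is no such index, we speak of a \textit{failure} and set $T_{j,k}=s_{j,k}+2p^2$. With $T_{0,k}=0$ and $T_{\ell+1,k}=m$, the $k$th replicate is
\[
X_i^{(k)}=Y_i^{j,k}\qquad\text{for }T_{j,k}<i\le T_{j+1,k}.
\]
If $\Cc$ contains all strings, the selection of indices does not depend on the data at all.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:dep} and \ref{as:smooth} and condition \eqref{eq:par} hold. For any distinct $k_1,\dots,k_r\le K$,
\[
\big\|\Lc(X^{(k_1)},\dots,X^{(k_r)})-P_m^{\otimes r}\big\|_\tv\le C(\log m)^4\bigg\{\sqrt{\frac m{bw}}+\sqrt m\Big(\frac bm\Big)^\beta+\frac{b^{5/2}}{m^{3/2}}\bigg\},
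\]
where $C$ depends only on $A$, $\beta$ and $r$.
\end{theorem}

The three terms stem from the junctions, from the bias caused by the displacements, and from their dispersion. The bound is uniform in $n$ and $K$. It refers to the law averaged over the random choices, so a statistic may use the replicates in any way, but must not use the positions of the junctions.

We take $b=2pw$, so that the last condition in \eqref{eq:par} becomes $n\ge Km(1+3/p)$ and permits $m\sim n/K$. The choice $w=\lceil p^2\sqrt m\rceil$ then yields \eqref{eq:goal} for fixed $K$ and all $\beta>1$ simultaneously. The choice $w=\lceil m^{1/2+\gamma}/p\rceil$ yields the bound $C(\log m)^5m^{-\gamma}$, where
\[
\gamma=\gamma(\beta)=\min\Big\{\frac{\beta-1}{2\beta+2},\ \frac1{14}\Big\}.
\]

To see that this cannot be improved, it suffices to consider a small class of models. For $\beta\in(0,2]$, let $\Gc_\beta$ consist of the first-order Markov chains on $[0,1)$ with uniform marginals and transition densities $\frac12\le g_t(y\,|\,x)\le\frac32$ that satisfy, pointwise in $x$ and $y$,
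\[
|g_s-g_t|\le|s-t|^\beta\ \ \text{if }\beta\le1,\qquad\quad |\dot g_t|\le1\ \text{ and }\ |\dot g_s-\dot g_t|\le|s-t|^{\beta-1}\ \ \text{if }\beta>1 .
\]
Here $\dot g_t$ is the derivative in $t$, and the kernel $g_0$ is used for $i\le0$. For $\beta>1$, Assumptions \ref{as:dep} and \ref{as:smooth} hold uniformly on $\Gc_\beta$, with $V\equiv2$ and all strings in $\Cc$. The smallest possible error for a single replicate is Le Cam's deficiency
\[
\Delta_\beta(n,m)=\inf_{\mathcal K}\sup_{g\in\Gc_\beta}\|\mathcal KP_n-P_m\|_\tv ,
\]
where the infimum runs over all Markov kernels from $[0,1)^n$ to $[0,1)^m$. This includes procedures that fit a model and simulate from it.

\begin{theorem}\label{thm:lower}
For each $\beta\in(0,2]$, there is $c>0$ such that, for all large $m$ and all $n\ge2m$,
\[
\Delta_\beta(n,m)\ge\begin{cases}1-2\exp\big(-c\,m^{(1-\beta)/(1+\beta)}\big),&\text{if }\beta<1,\\ c,&\text{if }\beta=1,\\ c\,m^{-\gamma(\beta)},&\text{if }\beta>1.\end{cases}
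\]
The bound $c\,m^{-1/14}$ remains valid if $g_t$ is required to be a trigonometric polynomial of degree one in $t$.
\end{theorem}

Together, the two theorems show that replication is possible if and only if $\beta>1$, and that in this case
\[
c\,m^{-\gamma}\le\Delta_\beta(n,m)\le C(\log m)^5m^{-\gamma}\qquad\text{for all }n\ge2m .
\]
The same rate holds for any fixed number of replicates. It does not improve with the length $n$ of the observed series, nor with smoothness beyond $\beta=4/3$.

\section{Self-Normalization, Subsampling and Change Detection}\label{sec:inference}

In this section, $m\to\infty$, $n\ge Km(1+3/p)$, $w=\lceil p^2\sqrt m\rceil$ and $b=2pw$. For $x\in\mathbb R^K$ with average $\bar x$, define
\[
\mathsf t(x)=\frac{\sqrt K\,\bar x}{\big(\frac1{K-1}\sum_{k=1}^K(x_k-\bar x)^2\big)^{1/2}} .
\]
Let $\hat\vartheta_n$ be any measurable real function of the $n$th row, regarded as an estimator of a parameter $\vartheta$. Let $\hat\vartheta^{(k)}$ be the value of $\hat\vartheta_m$ at the $k$th replicate.

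\begin{corollary}\label{cor:student}
Let Assumptions \ref{as:dep} and \ref{as:smooth} hold, and let $K\ge2$ be fixed. If $(\hat\vartheta_n-\vartheta)/\sigma_n\convw\mathcal N(0,1)$ for some unknown constants $\sigma_n$, then
\[
\mathsf t\big(\hat\vartheta^{(1)}-\vartheta,\dots,\hat\vartheta^{(K)}-\vartheta\big)\convw t_{K-1}.
\]
If $\sigma_n=\sigma/\sqrt n$ and $m\sim n/K$, the average of the $\hat\vartheta^{(k)}$ has the same limit law as $\hat\vartheta_n$.
\end{corollary}

Neither a linear expansion, nor a functional limit theorem, nor knowledge of the rate is needed. With a growing number of replicates, normality can be dropped as well.

\begin{corollary}\label{cor:sub}
Let Assumptions \ref{as:dep} and \ref{as:smooth} hold, let $K\to\infty$, and let $\hat P$ be the empirical measure of $X^{(1)},\dots,X^{(K)}$. Then
\begin{equation}\label{eq:sub}
\sup_B\ \ex\big[(\hat P(B)-P_m(B))^2\big]\to0,
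\end{equation}
where $B$ runs over all Borel subsets of $\Xc^m$. In particular, if $(\hat\vartheta_n-\vartheta)/\sigma_n\convw\mathsf J$ for some law $\mathsf J$, and $\sigma_n/\sigma_m\to0$, then the empirical law of the values $(\hat\vartheta^{(k)}-\hat\vartheta_n)/\sigma_m$ converges weakly to $\mathsf J$, in probability.
\end{corollary}

The conditions on the statistic are those of Politis and Romano (1994a). They allow stable, extreme value and cube root limits. Conversely, drawing from an estimator $\hat P$ defines a Markov kernel. Hence, by Theorem \ref{thm:lower}, no estimator satisfies \eqref{eq:sub} uniformly on $\Gc_\beta$ if $\beta\le1$.

Finally, consider the model $X_{i,n}=\mu(i/n)+\eps_{i,n}$ with centered errors, and the hypothesis $H_0$ that $\mu$ is constant. Collect the CUSUM processes of the replicates in $\Sb=(\Sb_1,\dots,\Sb_K)$, where
\[
\Sb_k(s)=\frac1{\sqrt m}\bigg(\sum_{i=1}^{\lfloor sm\rfloor}X_i^{(k)}-\frac{\lfloor sm\rfloor}m\sum_{i=1}^mX_i^{(k)}\bigg).
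\]
Let $\hat s$ maximize the Euclidean norm $|\Sb(s)|$, and let $q_{1-\alpha/2}$ be the corresponding quantile of $t_{K-1}$. We reject $H_0$ if
\begin{equation}\label{eq:test}
|\mathsf t(\Sb(\hat s))|>q_{1-\alpha/2}.
\end{equation}
The device of selecting a score by a rotation invariant criterion, so that Student's law is preserved, is due to L\"auter (1996).

\begin{corollary}\label{cor:cusum}
Let $K\ge2$ be fixed.
\begin{enumerate}
\item Let $H_0$ and Assumptions \ref{as:dep} and \ref{as:smooth} hold. Suppose that $n^{-1/2}\sum_{i\le sn}\eps_{i,n}\convw\int_0^s\sigma(x)\diff B(x)$ as a process, for a Brownian motion $B$ and a positive function $\sigma\in L^2[0,1]$. Then $\mathsf t(\Sb(\hat s))\convw t_{K-1}$.
\item Let $\mu$ be piecewise Lipschitz continuous and not almost everywhere constant. Suppose that $\ex[(\sum_{i\in I}\eps_{i,n})^2]\le A|I|$ for all intervals $I$. Then \eqref{eq:test} rejects with probability tending to one.
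\end{enumerate}
\end{corollary}

The test thus has exact asymptotic level under a time-varying long-run variance, and it detects abrupt, multiple and gradual changes.

\section{Conclusion}\label{sec:conclusion}

A locally stationary series has been shown to contain independent, shorter copies of itself, provided that its dynamics are smoother than Lipschitz in time. The copies can be extracted by a random selection of indices, which is minimax optimal up to logarithms.

The results are asymptotic, and no numerical study has been carried out. The logarithmic margins were chosen for the convenience of the proof and are too generous for practical sample sizes. The optimal rate is slow because total variation guards against all statistics, including those designed with knowledge of the model. Particular statistics may behave much better.

Theorem \ref{thm:lower} is a statement about uniformity over a class without regularity in the past values. Under such regularity, a finer matching at the junctions might lower the threshold. Extensions of Theorem \ref{thm:upper} to polynomially decaying memory and to dynamics with jumps remain open.

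\section{Proofs}\label{sec:proofs}

\subsection{Auxiliary Results}

Let $P$ and $Q$ be laws of a finite sequence that is divided into consecutive stretches. Suppose that, given any past, the $\chi^2$-divergence of the conditional law of the $j$th stretch under $Q$ from that under $P$ is at most $\chi_j$. The Kullback--Leibler divergence is bounded by the $\chi^2$-divergence, so its chain rule and Pinsker's inequality give
\begin{equation}\label{eq:chain}
\|Q-P\|_\tv^2\le\sum_j\chi_j .
\end{equation}

The first proposition shows that the displacements are small and nearly centered. With $s_{0,k}=0$ and $s_{\ell+1,k}=m$, define the \textit{scheduled time} $\tau_{i,k}=\pi_{j,k}(i)/n$ for $s_{j,k}<i\le s_{j+1,k}$.

\begin{proposition}\label{prop:time}
Under \eqref{eq:par}, the pieces are disjoint subsets of $[1,n]$. For an absolute constant $C_0$, we have $|\pi_{j,k}(i)/n-i/m|\le C_0b/m$ on every piece, and
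\[
|\ex[\tau_{i,k}]-i/m|\le C_0d/m\qquad\text{for }b<i\le(\ell-1)b .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:par}, $v\ge6Kw$ and $n-Km\ge v\ell$. These inequalities give $a_j+KL_j\le a_{j+1}$ for all $j<\ell$, which is the first claim. The second follows from $i=jb+\Oc(b)$ and $\pi_{j,k}(i)=\frac nm(jb+\Oc(b))$, where we use $K+v/b=n/m$.

Now let $i=(j-1)b+u\in W_j$ with $2\le j\le\ell-1$. The piece that determines $\tau_{i,k}$ has index $J=j$ if $s_{j,k}<i$, and $J=j-1$ otherwise. We have $\pr(J=j)=u/b+\Oc(d/b)$, and $J$ is independent of $z_{j-1}$ and $z_{j+1}$. Since $\ex[z_j]=(j-\frac12)b$,
\[
\ex[J]=\frac{i+\Oc(d)}b,\qquad \ex[z_J+z_{J+1}]=(2j-1)b+b\big(2\pr(J=j)-1\big)=2i+\Oc(d).
\]
Averaging $\pi_{J,k}(i)$ over the rotation $U_J$ gives $\lfloor vJ\rfloor+i+\frac{K-1}2(z_J+z_{J+1})$. The expectation of this quantity is $(K+v/b)(i+\Oc(d))=\frac nm(i+\Oc(d))$.
\end{proof}

The second proposition bounds the effect of one hidden junction together with centered perturbations. Let $(\Fc_i)_{0\le i\le N}$ be a filtration under a probability measure $P$, and let $\omega$ be a parameter with law $\Pi$. For each $\omega$, let $\alpha^\omega_i\ge-1$ be martingale differences, and let $Q_\omega$ have the density $\Lambda_N^\omega$, where $\Lambda_i^\omega=\prod_{u\le i}(1+\alpha_u^\omega)$. We consider two cases for an exceptional set $J_\omega$:
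\begin{itemize}
\item $J_\omega=\emptyset$ for all $\omega$, in which case we put $q=0$;
\item $J_\omega=(s,s+d]\subset(0,N]$, where $s=s(\omega)$ takes each value with probability at most $1/w$, in which case we put $q=d/w$.
\end{itemize}

\begin{proposition}\label{prop:mix}
Let $0\le\rho\le\theta\le N^{-1/2}$, and assume the following.
\begin{enumerate}
\item[(a)] For $k\le r$, there are functions $f_{i,k}(\omega)\in[-1,1]$ with $\int f_{i,k}\diff\Pi=0$, and $\Fc_i$-measurable variables $\xi_{i,k}$ that do not depend on $\omega$, with $\ex[\xi_{i,k}^2|\Fc_{i-1}]\le\theta^2$. The remainder $\eta_i^\omega=\alpha_i^\omega-\sum_kf_{i,k}(\omega)\xi_{i,k}$ satisfies $\ex[(\eta_i^\omega)^2|\Fc_{i-1}]\le\rho^2$ for $i\notin J_\omega$.
\item[(b)] $\prod_{i\in J_\omega}\ex[(1+\alpha_i^\omega)^2|\Fc_{i-1}]\le M$ almost surely.
\end{enumerate}
Then $\chi^2\big(\int Q_\omega\diff\Pi,P\big)\le CN(\rho^2+N\theta^4+q^2)$, where $C$ depends only on $r$ and $M$.
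\end{proposition}

\begin{proof}
Write $\|\cdot\|$ for the norm of $L^2(P)$, and let $R_i^\omega=\prod_{u\le i,\,u\in J_\omega}(1+\alpha_u^\omega)$. Dividing $(R_i^\omega)^2$ by the product of the corresponding conditional second moments gives a martingale. These moments are at least one, so (b) implies $\ex[(R_i^\omega)^2|\Fc_s]\le M$. For $i\notin J_\omega$, we have $\ex[(\alpha_i^\omega)^2|\Fc_{i-1}]\le(r+1)^2\theta^2$. Since $N\theta^2\le1$, it follows that $\|\Lambda_i^\omega\|\le C$.

The difference $D_i=\Lambda_i^\omega-R_i^\omega$ satisfies $D_i=D_{i-1}+\Lambda_{i-1}^\omega\alpha_i^\omega$ for $i\notin J_\omega$, where the two summands are orthogonal. For $i\in J_\omega$, it satisfies $D_i=D_sR_i^\omega$. Therefore $\|D_i\|^2\le CN\theta^2$.

Moreover, $R_i^\omega-1$ and $R_i^{\omega'}-1$ are orthogonal whenever $J_\omega$ and $J_{\omega'}$ are disjoint. For independent $\omega$ and $\omega'$, the two sets intersect with probability at most $2q$. Hence, for every $f$ with $|f|\le1$ and $\int f\diff\Pi=0$,
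\begin{equation}\label{eq:weak}
\Big\|\int f\Lambda_i^\omega\diff\Pi\Big\|\le C\sqrt N\theta+\Big\|\int f\cdot(R_i^\omega-1)\diff\Pi\Big\|\le C(\sqrt N\theta+\sqrt q).
\end{equation}

The density process $\bar\Lambda_i=\int\Lambda_i^\omega\diff\Pi$ of the mixture is a martingale with increments
\[
\bar\Lambda_i-\bar\Lambda_{i-1}=\sum_k\xi_{i,k}\int f_{i,k}\Lambda_{i-1}^\omega\diff\Pi+\int\Lambda_{i-1}^\omega\eta_i^\omega\diff\Pi .
\]
By \eqref{eq:weak}, the first term has norm at most $C\theta(\sqrt N\theta+\sqrt q)$. In the second term, the integrand has norm at most $C\rho$ if $i\notin J_\omega$. Otherwise its norm is at most $C$, because $\Lambda_{i-1}^\omega\alpha_i^\omega=\Lambda_i^\omega-\Lambda_{i-1}^\omega$. As $\Pi(i\in J_\omega)\le q$, orthogonality of the increments yields
\[
\|\bar\Lambda_N-1\|^2\le CN(N\theta^4+q\theta^2+\rho^2+q^2).
\]
The claim follows from $2q\theta^2\le q^2+\theta^4$.
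\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

We first replace the pieces by independent Markov chains and describe the replicates sequentially. Proposition \ref{prop:mix} is then used twice. Averaging over the positions within the zones removes the junctions, and averaging over the zones and rotations removes the displacements. What remains is a chain that runs on the expected scheduled time, which is almost correct by Proposition \ref{prop:time}.

We may assume that $m$ is large, and $k$ ranges over $k_1,\dots,k_r$. Let $\delta=2C_0b/m$ and $\theta=p\delta$, so that $b\theta^2\to0$ by \eqref{eq:par}. Define
\[
\eps^2=m\theta^{2\beta}+mb\theta^4+\frac{md^2}{bw}.
\]
It suffices to bound the distance by $C\eps$. We attach to each replicate the $p$ values of its first piece with indices in $(-p,0]$, and likewise attach $Z^p_{0,m}$ to the $m$th row.

\medskip\noindent\textit{Step 1: independent Markov pieces.} Condition on all random choices. Only indices in $(z_j-w-p,z_{j+1}+w]$ of the $j$th piece are used, so the used parts are separated by at least $w$ observations. By Assumption \ref{as:dep}(1), they may be replaced by independent parts with the same marginal laws, at the cost $r(\ell+1)Ae^{-w/A}$.

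To bound the probability of a failure, inspect the indices $s_{j,k}+2pu$ for $u=1,\dots,p$. The corresponding strings are separated by gaps of length $p$. By parts (1) and (3) of Assumption \ref{as:dep}, some failure occurs with probability at most
\[
r\ell\big\{(1-A^{-2})^p+2pAe^{-p/A}\big\}=o(1/m).
\]

Next, replace each part by the Markov chain of order $p$ that has the same first $p$ values and the transition densities $g_t$, $t=\pi_{j,k}(i)/n$. Coupling one step at a time, Assumption \ref{as:dep}(2) bounds the cost by $Cme^{-p/A}=o(1/m)$. By Assumption \ref{as:dep}(4), the first piece of each replicate may be started at index $0$ from $\nu_p$, at the cost $Cpb/m$.

\medskip\noindent\textit{Step 2: a sequential description.} Let $\kappa_j=(z_j,U_j)$ and fix $\kappa=(\kappa_0,\dots,\kappa_\ell)$. A replicate can now be generated one observation at a time. We call its last $p$ values the \textit{visible string}. For its $j$th junction, let $\omega=(s_{j,k},y)$, where $y$ is an independent copy of the $j$th piece.

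Before the junction, $X_i^{(k)}$ is drawn from $g_t(\cdot\,|\,x)$, where $t=\pi_{j-1,k}(i)/n$ and $x$ is the visible string. Let $T$ be the first index in $[s_{j,k},s_{j,k}+2p^2]$ at which the visible string and the last $p$ values of $y$ both lie in $\Cc$. For $i>T$, the observation is drawn from $g_t(\cdot\,|\,x')$, where $t=\pi_{j,k}(i)/n$ and $x'$ is the visible string with its entries of index at most $T$ replaced by those of $y$. Given the earlier pieces, $T_{j,k}$ is a stopping time for the $j$th piece. By the strong Markov property, this recipe produces the correct law up to the first failure.

We modify the recipe in two ways. After a failure, we continue with the times of the $j$th piece and with $x'=x$. Whenever the visible string satisfies $V(x)>p$, we draw from $g_{i/m}(\cdot\,|\,x)$. Let $Q_\kappa$ be the resulting joint law of the $r$ replicates, and let $Q=\ex[Q_\kappa]$.

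For a deterministic array $t=(t_{i,k})$, let $P[t]$ be the law of $r$ independent chains started from $\nu_p$. At step $i$, chain $k$ uses $g_{t_{i,k}}(\cdot\,|\,x)$ if $V(x)\le p$, and $g_{i/m}(\cdot\,|\,x)$ otherwise. Write $P^\circ$ for the case $t_{i,k}=i/m$. By parts (2) and (3) of Assumption \ref{as:dep}, $\|P^\circ-P_m^{\otimes r}\|_\tv=o(1/m)$, and a string with $V>p$ occurs with probability $o(1/m)$ under $P^\circ$. Under $Q$, this probability is thus at most $\|Q-P^\circ\|_\tv+o(1/m)$, and it bounds the effect of the second modification. Altogether,
\begin{equation}\label{eq:reduce}
\big\|\Lc(X^{(k_1)},\dots,X^{(k_r)})-P_m^{\otimes r}\big\|_\tv\le2\|Q-P^\circ\|_\tv+Cpb/m .
\end{equation}

\medskip\noindent\textit{Step 3: removing the junctions.} Let $\bar\tau=\ex[\tau\,|\,\kappa]$. Under both $Q_\kappa$ and $P[\bar\tau]$, the replicates are independent, and their transitions agree outside the zones.

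Fix a replicate $k$, a zone $B_j$ and the past before this zone. The variable $\omega$ from Step 2 is independent of that past. We apply Proposition \ref{prop:mix} to the conditional laws on $B_j$, with $P[\bar\tau]$ as the reference measure, $N=2w$ and $J_\omega=(s_{j,k},s_{j,k}+d]$.

For $i\notin J_\omega$, the likelihood ratio $1+\alpha_i^\omega$ is $g_{\tau_{i,k}}/g_{\bar\tau_{i,k}}$ at the visible string $x$ if $V(x)\le p$, and it is one otherwise. By Assumption \ref{as:smooth}(1), condition (a) holds with
\begin{equation}\label{eq:choice}
f_{i,k}=\frac{\tau_{i,k}-\bar\tau_{i,k}}\delta,\qquad \xi_{i,k}=\delta\,\psi_{\bar\tau_{i,k}}(X_i^{(k)}\,|\,x)\,\id(V(x)\le p),\qquad\rho=\theta^\beta .
\end{equation}
For $i\in J_\omega$, the strings $x'$ and $x$ can differ only at the steps $i=T+1+u$ with $0\le u<p$. There, Assumption \ref{as:smooth}(2) bounds the conditional second moment of $1+\alpha_i^\omega$ by $1+A^2(e^{-u/A}+\theta)^2$. At all other steps it is at most $1+4\theta^2$. Since $d\theta^2\le1$, condition (b) holds with $M$ depending only on $A$.

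Each zone therefore contributes a $\chi^2$-divergence of at most $Cw(\theta^{2\beta}+w\theta^4+d^2/w^2)$. There are at most $rm/b$ zones, and \eqref{eq:chain} gives $\|Q_\kappa-P[\bar\tau]\|_\tv\le C\eps$ for every $\kappa$.

\medskip\noindent\textit{Step 4: removing the displacements.} Let $W_{\ell+1}=(\ell b,m]$, and let $W_j=\emptyset$ for $j\le0$. The variables $\kappa_j$ are independent, and $\kappa_j$ influences $\bar\tau_{i,k}$ only for $i\in\widetilde W_j=W_{j-1}\cup W_j\cup W_{j+1}$. For $e=0,\dots,3$, let $\tau^e$ be obtained from $\bar\tau$ by integrating out all $\kappa_j$ with $j\bmod3<e$. Thus $\tau^0=\bar\tau$ and $\tau^3=\ex[\tau]$.

Fix $e\le2$ and condition on all $\kappa_j$ with $j\bmod3>e$. Then $\tau^{e+1}$ is fixed. The stretches $\widetilde W_j$ with $j\bmod3=e$ are disjoint. On each of them, $\tau^e$ is a function of $\kappa_j$ with mean $\tau^{e+1}$, and elsewhere $\tau^e=\tau^{e+1}$. Under the mixture of the laws $P[\tau^e]$, the variable $\kappa_j$ is independent of all observations before $\widetilde W_j$.

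We apply Proposition \ref{prop:mix} on $\widetilde W_j$ to the $r$ chains jointly, with $\omega=\kappa_j$, $J_\omega=\emptyset$ and $N\le3b$. The one-step likelihood ratio is a product $\prod_k(1+\alpha_{i,k})$ of conditionally independent factors. It differs from $1+\sum_k\alpha_{i,k}$ by at most $C\theta^2$ in the conditional $L^2$-norm. Hence (a) holds with the choices in \eqref{eq:choice}, where $(\tau,\bar\tau)$ is replaced by $(\tau^e,\tau^{e+1})$, and with $\rho=C\theta^\beta\le\theta$. Each of the $\Oc(m/b)$ stretches contributes at most $Cb(\theta^{2\beta}+b\theta^4)$. By \eqref{eq:chain} and convexity of the total variation distance,
\[
\big\|\ex P[\tau^e]-\ex P[\tau^{e+1}]\big\|_\tv\le C\eps\qquad(e=0,1,2).
\]

\medskip\noindent\textit{Step 5: the expected time.} By Assumption \ref{as:smooth}(1), a single transition of $P[\tau^3]$ has $\chi^2$-divergence at most $4p^2(\ex[\tau_{i,k}]-i/m)^2$ from that of $P^\circ$. At most $3b$ indices lie outside $(b,(\ell-1)b]$, so Proposition \ref{prop:time} and \eqref{eq:chain} yield
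\[
\|P[\tau^3]-P^\circ\|_\tv^2\le Cp^2\Big(\frac{d^2}m+\frac{b^3}{m^2}\Big)\le Cmb\theta^4,
\]
where we used $b\ge\sqrt m$. Steps 3 to 5 show that $\|Q-P^\circ\|_\tv\le C\eps$. Since $pb/m\le C\eps$, the theorem follows from \eqref{eq:reduce}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We draw the model at random, in such a way that the data are informative only about the transitions that were actually observed. Any procedure must then either invent transitions or copy runs of the data, and a copied run drifts out of time. We construct statistics that detect one defect or the other.

\medskip\noindent\textit{Step 1: reduction to product measures.} Divide $[0,1)$ into $N$ equal cells, and denote the cell of $x$ by $[x]$. Let $\chi=1$ on the left half and $\chi=-1$ on the right half of each cell. Let $F$ be a random function with $|F|\le\frac12$ that satisfies the smoothness condition of $\Gc_\beta$ and has the same law as $-F$. Attach an independent copy of $F$ to every ordered pair of cells, and let
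\[
g_t(y\,|\,x)=1+\chi(x)\chi(y)F_{[x],[y]}(t).
\]
This kernel is doubly stochastic, so that $g\in\Gc_\beta$. For a sequence $y\in[0,1)^m$, define
\[
F_i=\chi(y_{i-1})\chi(y_i)F_{[y_{i-1}],[y_i]},\qquad i=2,\dots,m.
\]

A \textit{configuration} consists of numbers $e_i\in\{-1,0,1\}$ and $\delta_i\in[-i/m,1-i/m]$ such that
\begin{equation}\label{eq:run}
e_ie_{i+1}\ne0\quad\Longrightarrow\quad\frac1{2m}\le\delta_i-\delta_{i+1}\le\frac1m .
\end{equation}
Let $\ex_{e,\delta}$ refer to independent $F_2,\dots,F_m$, where $F_i$ has the density $1+e_iF(i/m+\delta_i)$ with respect to the law of $F$. Let $\ex_*$ be defined in the same way with $e_i\equiv1$ and $\delta_i\equiv0$, which is not a configuration. We claim that, for every function $\phi=\phi(F_2,\dots,F_m)$ with values in $[0,1]$,
\begin{equation}\label{eq:claim}
\Delta_\beta(n,m)\ge\inf_{e,\delta}\ex_{e,\delta}[\phi]-\ex_*[\phi].
\end{equation}

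Call a sequence \textit{simple} if it visits no cell twice. Under $P_n$ and under $P_m$, the sequence fails to be simple with probability at most $n^2/N$. If $y$ is drawn from $P_m$ and is simple, Bayes' formula shows that the conditional law of $(F_i)$ given $y$ is that of $\ex_*$.

Now let $x$ be drawn from $P_n$, let $y$ be drawn from $\mathcal K(x,\cdot)$, and condition on simple values of both. Given $x$, the sequence $y$ carries no information about the model. If the pair $([y_{i-1}],[y_i])$ does not occur in $x$, then $F_i$ keeps its prior law, and we put $e_i=\delta_i=0$. Otherwise the pair equals $([x_{j-1}],[x_j])$ for a unique $j$. In that case $F_i$ has the density $1+e_iF(j/n)$, with $e_i=\chi(x_{j-1})\chi(x_j)\chi(y_{i-1})\chi(y_i)$, and we put $\delta_i=j/n-i/m$. The $F_i$ are conditionally independent, because they belong to distinct pairs of cells.

If $e_ie_{i+1}\ne0$, the two pairs share the cell $[y_i]$, which occurs only once in $x$. They are therefore consecutive in $x$, and $\delta_i-\delta_{i+1}=1/m-1/n$. As $n\ge2m$, condition \eqref{eq:run} holds.

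For a given model $g$, use the test function that equals $\phi$ on simple sequences and $1$ on all others. Averaging the difference of its expectations over $g$ bounds $\sup_g\|\mathcal KP_n-P_m\|_\tv$ from below by the right-hand side of \eqref{eq:claim} minus $2n^2/N$. Letting $N\to\infty$ proves the claim.

We will also use the following consequence of Lindeberg's replacement argument, where $\Phi$ is the standard normal distribution function. If $W$ is a sum of independent variables whose centered third absolute moments add up to $\mathsf m_3$, then
\begin{equation}\label{eq:lind}
\bigg|\ex[\Phi(W)]-\Phi\bigg(\frac{\ex[W]}{\sqrt{1+\operatorname{Var}(W)}}\bigg)\bigg|\le C\mathsf m_3 .
\end{equation}
Indeed, $\Phi'''$ is bounded, and the left-hand side vanishes for Gaussian $W$.

\medskip\noindent\textit{Step 2: rough dependence on time.} Let $h=m^{-1/(\beta+1)}$. Let $\varphi$ be a smooth function with values in $[0,1]$ that is supported in $[-\frac12,\frac12]$ and equals $1$ on $[-\frac14,\frac14]$. With independent random signs $\xi$ and $\zeta_k$, take
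\[
F(t)=\tfrac14\xi+c_0h^\beta\sum_{k\in\mathbb Z}\zeta_k\varphi(t/h-k).
\]
This function is admissible if $c_0$ is small enough. Denote the signs of $F_i$ by $\xi_i$ and $\zeta_{i,k}$. Let $I$ be the set of indices $i$ such that $|i/m-k(i)h|\le h/4$ for some integer $k(i)$, so that $|I|\ge m/3$ for large $m$. Consider
\[
T=\sum_{i=2}^m\xi_i+\sum_{i\in I}\zeta_{i,k(i)} .
\]
Its summands have the means
\[
\ex_{e,\delta}[\xi_i]=\tfrac14e_i,\qquad\ex_{e,\delta}[\zeta_{i,k}]=e_ic_0h^\beta\varphi\big((i/m+\delta_i)/h-k\big),
\]
and each of them is largest under $\ex_*$.

Let $n_0$ be the number of indices with $e_i=0$. If $n_0\ge1/(60h)$, then $\ex_*[T]-\ex_{e,\delta}[T]\ge1/(240h)$. Otherwise, by \eqref{eq:run}, at most $(n_0+1)(4hm+1)\le m/6$ indices satisfy both $e_i\ne0$ and $|\delta_i|\le h$. At least $m/6$ indices in $I$ then have $\ex_{e,\delta}[\zeta_{i,k(i)}]=0$. Since $mh^\beta=1/h$, we obtain in both cases
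\[
\ex_*[T]-\ex_{e,\delta}[T]\ge c/h .
\]

For $\beta<1$, take $\phi=\id(T\le\ex_*[T]-c/(2h))$. By Hoeffding's inequality, both error probabilities are at most $\exp(-c'/(mh^2))$, and \eqref{eq:claim} gives the first assertion.

For $1\le\beta\le4/3$, take $\phi=\Phi((\ex_*[T]-T)/\sqrt m)$. The argument of $\Phi$ has bounded variance and $\mathsf m_3=\Oc(m^{-1/2})$. Its mean is zero under $\ex_*$, and at least $c/(h\sqrt m)=c\,m^{-(\beta-1)/(2\beta+2)}$ under every configuration. The assertion for these $\beta$ follows from \eqref{eq:claim} and \eqref{eq:lind}.

\medskip\noindent\textit{Step 3: smooth dependence on time.} It remains to prove the bound $c\,m^{-1/14}$. Take $F(t)=\frac12\cos(t-\Theta)$, with $\Theta$ uniform on the circle. This function is admissible for every $\beta$. Let $\Theta_i$ be the phase of $F_i$, and define $R_i=4\cos(\Theta_i-i/m)$ and $S_i=4\sin(\Theta_i-i/m)$. Then
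\[
\ex_{e,\delta}[R_i]=e_i\cos\delta_i,\qquad\mu_i:=\ex_{e,\delta}[S_i]=e_i\sin\delta_i .
\]
Let $b=\lceil m^{4/7}\rceil$, and form $l=\lfloor(m-1)/b\rfloor$ disjoint groups $G_j$ of $b$ consecutive indices. We use $\phi=\Phi(W)$, where
\[
W=\frac1{\sqrt m}\sum_{i=2}^m(1-R_i)+\frac1{\sqrt l}\sum_{j=1}^lH_j,\qquad H_j=\frac1b\sum_{\substack{i,i'\in G_j\\ i\ne i'}}S_iS_{i'} .
\]
Define
\[
D=\sum_i(1-e_i\cos\delta_i),\qquad\lambda_j=\frac1b\Big(\sum_{i\in G_j}\mu_i\Big)^2,\qquad\lambda=\sum_j\lambda_j .
\]
As $|\delta_i|\le1$, we have $D\ge\#\{i:e_i\ne1\}$ and $D\ge\frac12\sum_i\mu_i^2$. Hence, for large $m$,
\[
\ex_{e,\delta}[W]\ge\frac D{\sqrt m}+\frac\lambda{\sqrt l}-\frac{2D}{b\sqrt l}\ge\frac D{2\sqrt m}+\frac\lambda{\sqrt l}.
\]

If $D\ge l/20$, the first term on the right is at least $c\,m^{-1/14}$. Otherwise, the indices with $e_i\ne1$ meet at most $l/20$ groups, and they split the remaining indices into at most $l/20+1$ runs. By \eqref{eq:run}, the indices of a run with $|\delta_i|<b/(4m)$ meet at most two groups, and $\delta_i$ cannot change its sign without passing through them. So in at least $l/2$ groups, $e_i=1$ throughout, $\delta_i$ has a constant sign, and $|\delta_i|\ge b/(4m)$. For these groups $\lambda_j\ge b^3/(64m^2)$, and thus $\lambda/\sqrt l\ge c\sqrt l\,b^3/m^2\ge c\,m^{-1/14}$. In both cases,
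\begin{equation}\label{eq:shift}
\ex_{e,\delta}[W]\ge c\,m^{-1/14}.
\end{equation}

The variable $H_j$ differs from $(b^{-1/2}\sum_{i\in G_j}S_i)^2$ by at most $16$. Since the $S_i$ are independent and bounded, the centered $L^3$-norm of $H_j$ is at most $C(1+\lambda_j)^{1/2}$. Collecting the terms of $W$ by groups, with one further group for the leftover indices, we get
\[
\operatorname{Var}(W)\le C(1+\lambda/l),\qquad\mathsf m_3\le Cl^{-3/2}(l+\lambda^{3/2}).
\]

If $\lambda\le l^{2/3}$, the variance is bounded and $\mathsf m_3=\Oc(m^{-3/14})$. Then \eqref{eq:lind} and \eqref{eq:shift} give $\ex_{e,\delta}[\phi]\ge\frac12+c\,m^{-1/14}$. If $\lambda>l^{2/3}$, then $\ex_{e,\delta}[W]\ge l^{1/6}$ and $\operatorname{Var}(W)/\ex_{e,\delta}[W]^2\le C(l+\lambda)/\lambda^2\le Cl^{-1/3}$. Chebyshev's inequality then gives $\ex_{e,\delta}[\phi]\ge\frac34$ for large $m$.

Finally, under $\ex_*$ the variable $W$ is centered and $\lambda=0$, so that $\ex_*[\phi]\le\frac12+Cm^{-3/14}$. The theorem follows from \eqref{eq:claim}. \qed

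\subsection{Proof of Results from Section \ref{sec:inference}}

\noindent\textbf{Proof of Corollary \ref{cor:student}.} By Theorem \ref{thm:upper} with $r=K$, the vector with entries $(\hat\vartheta^{(k)}-\vartheta)/\sigma_m$ converges weakly to a standard normal vector. Both assertions follow from the continuous mapping theorem, since $\mathsf t$ is scale invariant and $Km/n\to1$ in the second case. \qed

\medskip\noindent\textbf{Proof of Corollary \ref{cor:sub}.} Let $\eps_m\to0$ be the bound of Theorem \ref{thm:upper} for $r=2$. Expanding the square gives $\ex[(\hat P(B)-P_m(B))^2]\le1/K+\eps_m$, which is \eqref{eq:sub}. Apply this to the sets $B=\{(\hat\vartheta_m-\vartheta)/\sigma_m\le x\}$, for continuity points $x$ of $\mathsf J$. Replacing $\vartheta$ by $\hat\vartheta_n$ shifts all values by the same amount, which is $\Oc_\pr(\sigma_n/\sigma_m)=o_\pr(1)$. \qed

\medskip\noindent\textbf{Proof of Corollary \ref{cor:cusum}.} Under $H_0$, Theorem \ref{thm:upper} yields $\Sb\convw G$, where
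\[
G(s)=\int_0^1\big(\id(x\le s)-s\big)\sigma(x)\diff\mathbf B(x)
\]
and $\mathbf B$ is a $K$-dimensional Brownian motion. Consider the Gaussian process $(u,s)\mapsto\langle u,G(s)\rangle$, indexed by unit vectors $u$ and $s\in(0,1)$. Its values at distinct points differ by a variable with positive variance, because $\sigma>0$. A continuous Gaussian process on a $\sigma$-compact metric space with this property almost surely attains its supremum at no more than one point (Kim and Pollard, 1990, Lemma 2.6). Hence $|G|$ has a unique maximizer $s^*$, and $\Sb(\hat s)\convw G(s^*)$.

Rotations of $\mathbb R^K$ preserve the law of $G$ and leave $s^*$ unchanged. The direction of $G(s^*)$ is therefore uniform on the sphere, and $\mathsf t(G(s^*))$ has the law $t_{K-1}$.

For the second part, we show that $m^{-1}\sum_{i\le sm}X_i^{(k)}\to\int_0^s\mu(x)\diff x$ in probability, uniformly in $s$. For the contribution of $\mu$, this follows from Proposition \ref{prop:time}. For the errors, condition on the random choices.

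Outside the zones, a replicate consists of $\ell+1$ fixed stretches of length $\Oc(b)$. The absolute values of their sums add up to $\Oc_\pr(\ell\sqrt b)$. Within the zones, we bound each error by the sum of the absolute errors in the two competing pieces, which gives $\Oc_\pr(\ell w)$ in total. An incomplete stretch contributes at most the largest of $\ell+1$ sums of $\Oc(b)$ absolute errors, which is $\Oc_\pr(b\sqrt\ell)$. All three terms are $o_\pr(m)$.

Thus $\Sb(s)/\sqrt m$ converges uniformly to $(1,\dots,1)$ times $\int_0^s\mu(x)\diff x-s\int_0^1\mu(x)\diff x$, and this function does not vanish identically. The direction of $\Sb(\hat s)$ approaches $\pm(1,\dots,1)/\sqrt K$, so that $|\mathsf t(\Sb(\hat s))|\to\infty$ in probability. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

B. Axelrod, S. Garg, V. Sharan and G. Valiant (2020). Sample amplification: increasing dataset size even when learning is impossible. \textit{Proceedings of the 37th International Conference on Machine Learning}.

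E. Carlstein, K.-A. Do, P. Hall, T. Hesterberg and H. R. K\"unsch (1998). Matched-block bootstrap for dependent data. \textit{Bernoulli} 4, 305--328.

R. Dahlhaus (1997). Fitting time series models to nonstationary processes. \textit{Annals of Statistics} 25, 1--37.

T. Filler, A. D. Ker and J. Fridrich (2009). The square root law of steganographic capacity for Markov covers. \textit{Proceedings of SPIE} 7254.

G. K. Golubev, M. Nussbaum and H. H. Zhou (2010). Asymptotic equivalence of spectral density estimation and Gaussian white noise. \textit{Annals of Statistics} 38, 181--214.

F. Heinrichs (2025). Self-normalization for CUSUM-based change detection in locally stationary time series. arXiv:2509.07112.

F. Heinrichs and H. Dette (2021). A distribution free test for changes in the trend function of locally stationary processes. \textit{Electronic Journal of Statistics} 15, 3762--3797.

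F. Heinrichs and F. Mies (2026). Self-normalised change point tests that remain pivotal under non-stationarity. arXiv:2610.39404.

R. Ibragimov and U. K. M\"uller (2010). $t$-statistic based correlation and heterogeneity robust inference. \textit{Journal of Business \& Economic Statistics} 28, 453--468.

Yu. I. Ingster and I. A. Suslina (2003). \textit{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

J. Kim and D. Pollard (1990). Cube root asymptotics. \textit{Annals of Statistics} 18, 191--219.

J.-P. Kreiss and E. Paparoditis (2015). Bootstrapping locally stationary processes. \textit{Journal of the Royal Statistical Society B} 77, 267--290.

J. L\"auter (1996). Exact $t$ and $F$ tests for analyzing studies with multiple endpoints. \textit{Biometrics} 52, 964--970.

F. Mies (2023). Functional estimation and change detection for nonstationary time series. \textit{Journal of the American Statistical Association} 118, 1011--1022.

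E. Moulines, P. Priouret and F. Roueff (2005). On recursive estimation for time varying autoregressive processes. \textit{Annals of Statistics} 33, 2610--2654.

E. Paparoditis and D. N. Politis (2002). Local block bootstrap. \textit{Comptes Rendus Math\'ematique} 335, 959--962.

D. N. Politis and J. P. Romano (1994a). Large sample confidence regions based on subsamples under minimal assumptions. \textit{Annals of Statistics} 22, 2031--2050.

D. N. Politis and J. P. Romano (1994b). The stationary bootstrap. \textit{Journal of the American Statistical Association} 89, 1303--1313.

X. Shao (2010). A self-normalized approach to confidence interval construction in time series. \textit{Journal of the Royal Statistical Society B} 72, 343--366.

L. Truquet (2019). Local stationarity and time-inhomogeneous Markov chains. \textit{Annals of Statistics} 47, 2023--2050.

Z. Zhou (2013). Heteroscedasticity and autocorrelation robust structural change detection. \textit{Journal of the American Statistical Association} 108, 726--740.

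Z. Zhou and W. B. Wu (2009). Local linear quantile estimation for nonstationary time series. \textit{Annals of Statistics} 37, 2696--2729.
\par}

\end{document}
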